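# Highway toll allocation without a proportionality axiom: new characterizations on lines and networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the tolls collected on a highway should be divided among its segments. Soto-Rodríguez, Casas-Méndez and Saavedra-Nieves (2025) characterize the Segments Proportional Sharing (SPS) method with an axiom that prescribes the ratio between the payoffs of two segments. Shan and Chu (2026) extend that result to networks using the same axiom. We replace it by two qualitative requirements: equally used segments are paid equally, and pooling two periods gives each segment a percentage between those it had separately. Continuity is not assumed.

We consider connected networks with at least five segments in which any two consecutive segments form a possible trip. Unless the network is a star or a star with one link subdivided, the new axioms, together with efficiency, covariance and the inessential segment property, determine the SPS method up to the weight of a trip that covers the whole network. Both exceptions are necessary. On a linear highway with at least five segments, one equation at one toll matrix fixes that weight. We also weaken linearity in the characterization of the Segments Compensated Sharing method, and we characterize a family containing both proportional and equal sharing.

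**Highlights**

- Proportional toll sharing is derived from equal treatment and betweenness.
- For five or more segments, we find exactly the graphs on which this works for every family of trips in our model.
- On these graphs we characterize the methods that weight trips by their length.

## 1. Introduction

A driver on a toll highway often makes a single payment for a journey over segments run by different operators. The operators then need a method for dividing the revenue. Such a method is easier to defend if it follows from principles that can be accepted before any formula is proposed.

Game theory was first applied to highways in order to divide costs among users; see, for instance, Kuipers et al. (2013). Wu et al. (2024) posed the problem of dividing revenue among segments. They characterized the Segments Equal Sharing (SES) method, which is the Shapley value of an associated game. Soto-Rodríguez et al. (2025) added the Segments Proportional Sharing (SPS) and Segments Compensated Sharing (SCS) methods. These are, respectively, the $\tau$-value of that game and its average tree solution (Herings et al., 2008).

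Theorem 4.1 of Soto-Rodríguez et al. (2025) characterizes SPS by efficiency, the inessential segment property, covariance and weighted segment symmetry. Shan and Chu (2026, Theorem 6.2) carry this over to general networks. Both results assume that, without one-segment trips, payoffs are proportional to the tolls passing through the segments. The proportional formula is therefore part of the axioms, much as in the axiomatization of the $\tau$-value by Tijs (1987).

In this paper we derive the formula. We keep the first three axioms and retain just two features of the fourth, *equal treatment* and *betweenness*. The second says that a segment receiving 4% of the revenue in one month and 6% in the next receives between 4% and 6% when the two months are settled together. The SES and SCS methods satisfy it too. Our networks are connected, and any two consecutive segments form a possible trip. The results are as follows.

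- With at least five segments, and apart from two graphs, the five axioms characterize SPS whenever no trip covers all segments. If such a trip exists, its weight is the only remaining freedom (Theorem 4.1). On each of the two graphs the conclusion fails for a suitable family of trips (Proposition 4.1).
- On a linear highway with at least five segments, a single instance of weighted segment symmetry removes that freedom. If the length of the highway may vary, it suffices instead that an unused final segment be irrelevant, and then all lengths are covered (Corollary 4.1).
- In the characterization of SCS, linearity can be weakened to covariance and a one-sided form of betweenness (Theorem 5.1).
- On the networks of Theorem 4.1, weak equal treatment and strict betweenness lead to a family containing SES and SPS (Theorem 6.1).

The name betweenness comes from decision theory (Dekel, 1986). The closest axiom we know is the concatenation axiom of Billot et al. (2005), extended by Hamze Bajgiran and Owhadi (2021) to allow priorities. It asks that the whole vector of shares be a convex combination of the two separate vectors. Ours restricts one coordinate at a time and is strictly weaker (Example 4.1), so their theorems do not apply. Bergantiños and Moreno-Ternero (2023) obtain a weighted family similar to ours for streaming revenues, from additivity of an index and an axiom that preserves ratios.

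Section 2 sets out the model and Section 3 defines the methods. Sections 4 and 5 treat SPS and SCS, and Section 6 treats the general family. Section 7 concludes. An appendix shows that the axioms for SPS are independent.

## 2. Preliminaries

### 2.1. Toll allocation problems

Let $N=\{1,\dots,n\}$ be the set of segments. A *network* consists of a connected graph $(N,g)$ and a family $\mathcal R\supseteq g$ of connected subsets of $N$, each with at least two elements. The *links* in $g$ are the pairs of segments that can be travelled consecutively. The members of $\mathcal R$ are the *trips* with more than one segment. In the *linear highway*, the links are the pairs $\{i,i+1\}$ and the trips are all the intervals $[h,k]$ with $h<k$.

A *problem* is a pair $T=(t^0,t)\in\mathbb R_+^N\times\mathbb R_+^{\mathcal R}$. Here $t^0_i$ is the toll from users of segment $i$ alone, and $t_R$ is the toll from trip $R$. On the linear highway this is a toll matrix in the sense of Wu et al. (2024). A *method* $f$ assigns a vector $f(T)\in\mathbb R^N_+$ to every problem.

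We write $f(t)$ for $f(0,t)$, $|\cdot|$ for the sum of the coordinates of a vector, $e_R$ for a unit toll on $R$, and $1_R$ for the indicator of $R$. The *load* of segment $i$ and the total load are
$$d_i(t)=\sum_{R\ni i}t_R,\qquad D(t)=\sum_{i\in N}d_i(t).$$

### 2.2. Known properties and results

**Efficiency.** $|f(T)|=|T|$ for every $T$.

**Inessential segment.** If $t_i^0=d_i(t)=0$, then $f_i(T)=0$.

**Covariance.** $f(\lambda t^0+a,\lambda t)=\lambda f(t^0,t)+a$ whenever $\lambda\ge0$ and $\lambda t^0+a\in\mathbb R^N_+$.

**Weighted segment symmetry.** $f_i(t)/f_j(t)=d_i(t)/d_j(t)$ whenever both loads are positive.

**Linearity.** $f(\lambda T+\lambda'T')=\lambda f(T)+\lambda'f(T')$ for all $\lambda,\lambda'\geq0$.

The next two properties concern the linear highway. We write $\delta^{hk}$ for the problem with a unit toll on $[h,k]$, $h\le k$, and no other toll.

**Weak segment symmetry.** All segments receive the same amount in every multiple of $\delta^{1n}$.

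**Indifference to individual extensions.** For $i\in[h,k]$, we have $f_i(\delta^{h-1,k})=f_i(\delta^{hk})$ if $h>1$ and $i\neq h$, and $f_i(\delta^{h,k+1})=f_i(\delta^{hk})$ if $k<n$ and $i\ne k$.

**Theorem 2.1** (Soto-Rodríguez et al., 2025, Theorems 4.1 and 5.1). *On the linear highway:*

1. *Efficiency, the inessential segment property, covariance and weighted segment symmetry characterize SPS.*
2. *Efficiency, the inessential segment property, linearity, weak segment symmetry and indifference to individual extensions characterize SCS.*

## 3. Toll allocation methods

**Definition 3.1.** For positive weights $w=(w_2,\dots,w_n)$, the *length-weighted method* is
$$f^w_i(T)=t_i^0+|t|\,\frac{\sum_{R\ni i}w_{|R|}t_R}{\sum_{R}|R|\,w_{|R|}t_R},$$
where $|R|$ is the number of segments of $R$ and the second term is zero if $t=0$.

The SPS method corresponds to $w_m=1$, and the SES method to $w_m=1/m$. The SCS method is the linear method on the linear highway that leaves $t^0_i$ to segment $i$ and divides the toll of $[h,k]$, $h<k$, as follows: the fraction $h/n$ goes to $h$, the fraction $(n-k+1)/n$ goes to $k$, and $1/n$ goes to each segment in between.

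**Definition 3.2.** For $0<\theta<\infty$, the *$\theta$-SPS method* is $f^w$ with $w_n=\theta$ and $w_m=1$ for $m<n$. For $\theta\in\{0,\infty\}$ it is the corresponding pointwise limit.

The parameter only affects the trip $N$. If $N\notin\mathcal R$, all these methods equal SPS.

**Example 3.1.** On the linear highway with five segments, let $T=\delta^{12}+\delta^{15}$. The $\theta$-SPS allocation is $\frac{2}{2+5\theta}(1+\theta,1+\theta,\theta,\theta,\theta)$. It equals $(1,1,0,0,0)$ for $\theta=0$ and $\frac17(4,4,2,2,2)$ for $\theta=1$, and it is the equal division for $\theta=\infty$.

## 4. Characterization of the Segments Proportional Sharing method

We state the characterization in Subsection 4.1 and prove it in Subsections 4.2 and 4.3. Subsection 4.4 treats the exceptional networks.

### 4.1. Properties

For $t\ne0$, the *share* of segment $i$ is $s_i(t)=f_i(t)/|t|$. Under covariance, $s(\lambda t)=s(t)$ for $\lambda>0$, and $f(T)=t^0+|t|s(t)$. A covariant method is therefore determined by its shares.

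Like weighted segment symmetry, the following properties concern only problems without one-segment tolls.

**Equal treatment.** If $d_i(t)=d_j(t)$, then $f_i(t)=f_j(t)$.

**Betweenness.** For all $t,t'\neq0$ and all $i\in N$,
$$\min\{s_i(t),s_i(t')\}\le s_i(t+t')\le\max\{s_i(t),s_i(t')\}.$$

Given efficiency and the inessential segment property, both follow from weighted segment symmetry. Betweenness also follows from additivity. Most of the proof uses only the following weakening of equal treatment, which SES satisfies as well.

**Weak equal treatment.** If $\sum_{R\ni i,\,|R|=m}t_R=\sum_{R\ni j,\,|R|=m}t_R$ for every $m$, then $f_i(t)=f_j(t)$.

Betweenness does not by itself force shares to be ratios of linear functions.

**Example 4.1.** On the linear highway with $n\ge3$, let
$$s_i=\log_2\frac{D+d_1+\dots+d_i}{D+d_1+\dots+d_{i-1}}.$$
This defines a method satisfying efficiency, covariance, the inessential segment property and betweenness. At $x\delta^{12}+(1-x)\delta^{23}$ we have $s_1=\log_2(2+x)-1$ and $s_3=2-\log_2(3+x)$. The share vector does not move along a line, so concatenation fails. Functions with straight level lines and constant sum are a classical subject of web geometry (Graf and Sauer, 1924), which suggested this example.

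A *star* is a graph in which one segment belongs to every link. The *subdivided star* has, up to relabelling, the links $\{1,2\}$, $\{2,3\}$ and $\{3,j\}$ for $4\le j\le n$. We call a network *admissible* if $n\ge5$ and its graph is neither of these two. Every linear highway with $n\ge5$ is admissible.

**Theorem 4.1.** *On an admissible network, a method satisfies efficiency, the inessential segment property, covariance, equal treatment and betweenness if and only if it is the $\theta$-SPS method for some $\theta\in[0,\infty]$. In particular, if no trip covers all segments, these properties characterize SPS.*

For a method defined on linear highways of every length, we consider one more property.

**Independence of an unused segment.** Appending a segment $n+1$ that carries no toll does not change the payoffs of segments $1,\dots,n$.

**Corollary 4.1.**

1. *On the linear highway with $n\ge5$, SPS is the only method that satisfies the five properties of Theorem 4.1 and the equation $f_1(\delta^{12}+\delta^{1n})=2f_n(\delta^{12}+\delta^{1n})$.*
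2. *On the class of linear highways of all lengths, SPS is the only method that satisfies those five properties and independence of an unused segment.*

The independence of the requirements in part 1 is shown in Appendix A.

### 4.2. Auxiliary results

For a finite set $\mathcal S$, put $K_{\mathcal S}=\mathbb R_+^{\mathcal S}\setminus\{0\}$. Call $h:K_{\mathcal S}\to\mathbb R$ *quasilinear* if it is homogeneous of degree zero and $h(t+t')$ always lies weakly between $h(t)$ and $h(t')$.

For such a function, $\{h>c\}$ and $\{h\le c\}$ are disjoint convex cones. Hence there is a nonzero linear form $\ell$ such that, on $K_{\mathcal S}$,
$$\ell(t)>0\ \Rightarrow\ h(t)>c,\qquad \ell(t)<0\ \Rightarrow\ h(t)\le c .$$
If one of the cones is empty, take $\ell=\pm|t|$. We call $\ell$ a *separator* of $h$ at level $c$. Two elementary facts will be used repeatedly.

- **(F1)** If $\ell,\ell'$ are separators of $h$ at levels $c\le c'$, no $t\in K_{\mathcal S}$ has $\ell(t)<0<\ell'(t)$. So if both vanish at the same interior point, they are positive multiples of each other.
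- **(F2)** If $\ell$ and $L\neq0$ are linear forms and $\ell L\ge0$ near some zero of $L$, then $\ell=\lambda L$ with $\lambda\ge0$. This applies when $L$ takes both signs on $K_{\mathcal S}$ and $\ell L\ge0$ there.

The abbreviation a.e. refers to Lebesgue measure.

**Lemma 4.1.** *Let $h,h'$ be quasilinear and equal at all vectors with at most two nonzero coordinates. Then $h=h'$ a.e. If $h'=u/U$, with $u,U$ linear and $U>0$ on $K_{\mathcal S}$, then $h=h'$ everywhere.*

*Proof.* For a linear form $\ell$, the vertices of the polytope $\{t'\ge0:|t'|=|t|,\ \ell(t')=\ell(t)\}$ have at most two nonzero coordinates, and $t$ is a convex combination of them.

Suppose that $h(t)<c<h'(t)$ with $c$ rational, and let $\ell$ be a fixed separator of $h$ at level $c$. Then $\ell(t)\le0$. If $\ell(t)<0$, then $h'=h\le c$ at all the vertices, so $h'(t)\le c$, which is false. Thus $\ell(t)=0$. By symmetry, $h=h'$ outside countably many hyperplanes.

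For the last claim take $\ell=u-h'(t)U$. Then $h$ takes the value $h'(t)$ at all the vertices, hence also at $t$. ∎

The next lemma is a form of the Pexider equation (see Aczél, 1966).

**Lemma 4.2.** *Let $p_1,\dots,p_r$ be affine functions on a relatively open convex set, each with range $(0,\frac12)$. Let $\psi_1,\dots,\psi_r$ be measurable and locally bounded on $(0,\frac12)$, with $\sum_j\psi_j\circ p_j$ constant a.e. Suppose that some direction raises $p_i$ and lowers $p_k$ at unit rate and leaves the other $p_j$ unchanged.*

1. *If one of $\psi_i,\psi_k$ is affine a.e., so is the other, with the same slope.*
2. *If some direction changes $p_i$ but not $p_k$, then $\psi_i$ is affine a.e.*

*Proof.* Differentiating in the first direction, in the sense of distributions, gives $\psi_i'\circ p_i=\psi_k'\circ p_k$. This proves part 1. Differentiating this identity in the direction of part 2 gives $\psi_i''=0$. ∎

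The main step concerns three functions of three variables.

**Lemma 4.3.** *Let $h_1,h_2,h_3:\mathbb R^3_+\setminus\{0\}\to[0,1]$ be quasilinear. Suppose that*

- *(i) $h_i(t)=0$ if $t_i=0$;*
- *(ii) $h_i(t)=h_j(t)$ if $t_i=t_j$;*
- *(iii) $h_1+h_2+h_3=1$ at every boundary point, and a.e. in the interior.*

*Then $h_i(t)=t_i/|t|$ for all $i$ and $t$.*

*Proof.* Put $o=(1,1,1)$. For $j\ne i$ we have $h_i(e_j)=0$ and $h_i(e_i+e_j)=\frac12$.

*Step 1: each $h_i$ is continuous at $o$.* Let $u_i$ and $v_i$ be the limits of the infimum and the supremum of $h_i$ over shrinking neighbourhoods of $o$. Let $J=\{i:u_i<v_i\}$.

For $i\in J$, every separator at a level in $(u_i,v_i)$ vanishes at $o$. By (F1), all of them are positive multiples of one form $\ell_i$. Thus, as $t\to o$, $h_i$ tends to $v_i$ within $\{\ell_i>0\}$ and to $u_i$ within $\{\ell_i<0\}$. Moreover $\ell_i(e_j)\le0$ for $j\ne i$, and therefore $\ell_i(e_i)>0$.

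By (iii), the limit of $h_1+h_2+h_3$ at $o$ is $1$ in each open sector cut out by the planes $\ker\ell_i$. Comparing opposite sectors gives
$$\sum_{i\in J}(v_i-u_i)\operatorname{sgn}\ell_i=0$$
off these planes. So each of the planes occurs for at least two indices. If $\ell_i$ and $\ell_j$ are proportional and $i\neq j$, the factor is negative, because $\ell_i(e_i)>0\ge\ell_j(e_i)$. Hence no plane occurs three times.

If $J\neq\emptyset$, we may therefore assume that $J=\{1,2\}$ and $\ker\ell_1=\ker\ell_2$. On the plane $t_1=t_3$, the function $h_1$ equals $h_3$, which is continuous at $o$. So this plane is $\ker\ell_1$. Likewise $\ker\ell_2$ is the plane $t_2=t_3$, a contradiction. Thus $J=\emptyset$, and (ii) and (iii) give $h_i(o)=\frac13$.

*Step 2: the separators have a common form.* Let $0<c<\frac12$. A separator of $h_i$ at level $c$ is nonpositive at $e_j$ and nonnegative at $e_i+e_j$, for $j\neq i$. It can therefore be normalized as
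$$\ell_{i,c}(t)=t_i-\sum_{j\ne i}r_{ij}(c)t_j,\qquad 0\le r_{ij}(c)\le1 .$$
By (F1), each $r_{ij}$ is nondecreasing. Let $Z$ be the countable set consisting of $\frac13$ and the discontinuity points of the $r_{ij}$.

Fix $c\ne\frac13$. By Step 1, $\sigma_i=\ell_{i,c}(o)$ is nonzero and has the sign of $\frac13-c$. Let $\{i,j,k\}=\{1,2,3\}$. Each of $\ell_{i,c}$ and $\ell_{j,c}$ has exactly one zero on the closed line segment from $e_k$ to $e_i+e_j$. Between two different zeros the forms would have opposite signs, contrary to (ii). Hence $\ell_{i,c}/\sigma_i=\ell_{j,c}/\sigma_j$ on the plane $t_i=t_j$.

Denote their common value at $e_k$ by $-b_k$, and put $\lambda=1+b_1+b_2+b_3$. Then $\ell_{i,c}(t)/\sigma_i=\lambda t_i-\langle b,t\rangle$, and in particular $\lambda=1/\sigma_i+b_i$. Each $b_i$ is zero or has the sign of $\frac13-c$. So $\lambda$ has that sign, and $a(c):=b/\lambda$ lies in $[0,1)^3$. We conclude that
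$$t_i-\langle a(c),t\rangle\quad\text{is a separator of }h_i\text{ at level }c,\text{ for }i=1,2,3.\tag{1}$$
Furthermore $|a(c)|-1=-1/\lambda$ is nonzero and has the sign of $c-\frac13$. The function $a$ is continuous at every point outside $Z$.

*Step 3: a functional equation.* Take $c_1,c_2,c_3\in(0,\frac12)\setminus Z$ with sum $1$. Let $A$ be the nonnegative matrix with rows $a(c_1),a(c_2),a(c_3)$. We claim that its spectral radius is $1$.

If the radius is less than $1$, then $t=(I-A)^{-1}o$ is a positive vector. By (1), $h_i>c_i$ near $t$ for all $i$, contrary to (iii).

If the radius exceeds $1$, the same is true for slightly smaller levels $c_i'<c_i$. Let $t$ be a nonnegative Perron eigenvector of the new matrix. Then $h_i(t)\le c_i'$ for all $i$, by (1) if $t_i>0$ and by (i) otherwise. If $t$ is interior, these inequalities hold in a neighbourhood of $t$. This again contradicts (iii), and the claim follows.

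Thus $\det(A-I)=0$. The levels can be taken in any order, so $\det(A-\Pi)=0$ for all six permutation matrices $\Pi$. In an orthonormal basis with first vector $o/\sqrt3$, write
$$A=\begin{pmatrix}1+\alpha&y^\top\\ x&C\end{pmatrix},\qquad \Pi=\begin{pmatrix}1&0\\0&\rho\end{pmatrix},$$
where $\rho$ ranges over the symmetries of an equilateral triangle. The adjugate is linear on $2\times2$ matrices, so the six equations read
$$\alpha\big(\det C-\operatorname{tr}(\operatorname{adj}(C)\rho)+\det\rho\big)-y^\top\operatorname{adj}(C)x+y^\top\operatorname{adj}(\rho)x=0 .$$

The three rotations sum to zero, and so do the three reflections. Averaging over each triple gives $\alpha(\det C\pm1)=y^\top\operatorname{adj}(C)x$ for both signs. Hence $\alpha=0$, and $y^\top\operatorname{adj}(\rho)x=0$ for every $\rho$. The matrices $\operatorname{adj}(\rho)$ span all $2\times2$ matrices, so $x=0$ or $y=0$.

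If $x=0$, the rows of $A$ sum to $1$, which Step 2 excludes. So $y=0$ and the columns sum to $1$:
$$a(c_1)+a(c_2)+a(c_3)=o.\tag{2}$$

*Step 4: solving the equation.* By (2) and Lemma 4.2, there is $\beta\in\mathbb R^3$ with $a_j(c)=\frac13+\beta_j(c-\frac13)$ a.e. By Step 2, $\beta_j\le1$ for each $j$, and $\beta_1+\beta_2+\beta_3>0$. Put
$$q_i(t)=\frac13+\frac{t_i-|t|/3}{\langle\beta,t\rangle}.$$
By (1), $h_i(t)=q_i(t)$ whenever $\langle\beta,t\rangle>0$ and $0<q_i(t)<\frac12$.

Let $\mu=(1-\beta_1/4)/(\beta_1+\beta_2+\beta_3)>0$ and $z=(\mu+\frac14,\mu,\mu)$. Then $\langle\beta,z\rangle=1$ and $q(z)=(\frac12,\frac14,\frac14)$. Near $z$ we have $h_2=q_2$ and $h_3=q_3$, so $h_1=q_1$ a.e. there. By (F2), the nonzero form $t_1-|t|/3-\langle\beta,t\rangle/6$ is a separator of $h_1$ at level $\frac12$.

For $j=2,3$ we have $h_1(e_1+e_j)=\frac12$, so this form is nonpositive at $e_1+e_j$. That is, $\beta_1+\beta_j\ge2$. Therefore $\beta=o$.

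It follows that $h_i(t)=t_i/|t|$ whenever $t_i<|t|/2$. By (ii) and (iii) the equality holds on the whole boundary, and by Lemma 4.1 it holds everywhere. ∎

### 4.3. Proof of the characterization

In the next two lemmas the network is admissible, and $f$ satisfies efficiency, the inessential segment property, covariance, weak equal treatment and betweenness. Each $s_i$ is then quasilinear, and $s_i(e_R)=1_R(i)/|R|$. In particular $0\le s_i\le\frac12$.

Call a pair $\{i,k\}$ *polar* if every link contains exactly one of $i$ and $k$. A polar pair is one side of a bipartition of the connected graph $(N,g)$. Since $n\geq5$, there is at most one polar pair. Both of its members lie in at least two links, for otherwise the graph is the subdivided star.

**Lemma 4.4.** *On $K_g$ we have $s_i=d_i/D$ for all $i$.*

*Proof.* We first treat three configurations of links $E_1,E_2,E_3$, with tolls on these links only. In each case we define functions $h_1,h_2,h_3$ that satisfy Lemma 4.3. Condition (ii) always follows from weak equal treatment.

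*A triangle.* Let $h_r=1-2s_{j_r}$, where $j_r$ is the vertex of the triangle outside $E_r$. A segment lying in all links with positive toll has share $\frac12$ by betweenness, which gives (i). Efficiency gives (iii).

*Three links with a common segment.* Let $h_r=2s_{j_r}$, where $j_r$ is the segment lying only in $E_r$. The inessential segment property gives (i). The common segment has share $\frac12$, which gives (iii).

*Links $E_1,E_2$ with a common segment $j$, and $E_3$ disjoint from both.* Again let $h_r=2s_{j_r}$, with $j_r$ lying only in $E_r$, so that (i) holds. Consider a boundary point. Two adjacent links give their common segment the share $\frac12$, and each of two disjoint links gives its two segments equal shares. So (iii) holds on the boundary.

In this configuration efficiency reads $\frac12h_1+\frac12h_2+s_j+h_3=1$ at every point. Thus $s_j=(1-h_3)/2$ on the boundary, and hence a.e. by Lemma 4.1. This gives the rest of (iii).

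By Lemma 4.3, we obtain $s=d/D$ whenever the tolls lie on two links of one of these configurations. By Lemma 4.1, it suffices to prove the same for an arbitrary pair of links $E,F$.

If $E$ and $F$ are disjoint, some link joins $E\cup F$ to a fifth segment, and we are in the third configuration. If $E=\{i,j\}$, $F=\{j,k\}$ and $\{i,k\}$ is not polar, some link contains both or neither of $i$ and $k$. That link completes one of the three configurations.

Finally, let $\{i,k\}$ be polar. Let $\ell$ be a separator of $s_i$ on $K_g$ at a level $c\in(0,\frac12)$. For disjoint links $E'\ni i$ and $F'\ni k$, the disjoint case and (F2) give
$$\frac{\ell(e_{E'})}{1-2c}=\frac{\ell(e_{F'})}{-2c}\ge0 .$$
These pairs $(E',F')$ form a complete bipartite graph minus a matching, with at least two vertices on each side. Such a graph is connected unless both sides have size two and the matching is perfect, which would mean $n=4$.

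So $\ell$ is a positive multiple of $d_i-cD$ for every $c$, and $s_i=d_i/D$ on $K_g$. When the tolls lie on $E$ and $F$, we also have $s_j=\frac12$, and efficiency determines $s_k$. ∎

We now add the longer trips one at a time.

**Lemma 4.5.** *Let $g\subseteq\mathcal S\subseteq\mathcal R$, $R\in\mathcal R\setminus\mathcal S$ and $m=|R|$. Suppose that $s_i=u_i/U$ on $K_{\mathcal S}$ for all $i$, where*
$$u_i(t)=\sum_{Q\in\mathcal S,\ Q\ni i}w_Qt_Q,\qquad U=\sum_iu_i,$$
*and the weights $w_Q$ are positive and equal to $1$ on links. Then there is $w_R\in[0,\infty]$ such that*
$$s_i(t+ye_R)=\frac{u_i(t)+w_R\,y\,1_R(i)}{U(t)+m\,w_R\,y}\qquad(i\in N,\ t\in K_{\mathcal S},\ y>0).\tag{3}$$
*For $w_R=\infty$ the right-hand side means $1_R(i)/m$.*

*Proof.* Note that $m\ge3$. Every segment lies in some link and, since the graph is not a star, avoids some link.

*Step 1: one function for each segment.* For $0<c<\frac12$, the form $u_i-cU$ takes both signs on $K_{\mathcal S}$. By (F2), a separator of $s_i$ on $K_{\mathcal S\cup\{R\}}$ at level $c$ equals $\lambda(u_i-cU)+\mu y$, with $\lambda\ge0$ and $(\lambda,\mu)\neq(0,0)$. Put $\varphi_i(c)=\mu/\lambda\in[-\infty,\infty]$. For $t\in\mathbb R^{\mathcal S}_+$ and $y>0$,
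$$\begin{aligned}u_i(t)-cU(t)+y\varphi_i(c)>0&\ \Rightarrow\ s_i(t+ye_R)>c,\\ u_i(t)-cU(t)+y\varphi_i(c)<0&\ \Rightarrow\ s_i(t+ye_R)\le c.\end{aligned}\tag{4}$$

Apply (F1) with $t$ supported on a link avoiding $i$, and then on a link containing $i$. This shows that $\max\{\varphi_i(c),0\}/c$ is nonincreasing and that $\max\{-\varphi_i(c),0\}/(\frac12-c)$ is nondecreasing.

Hence there are $0\le\underline c_i\le\overline c_i\le\frac12$ such that $\varphi_i=+\infty$ below $\underline c_i$ and $\varphi_i=-\infty$ above $\overline c_i$. On $(\underline c_i,\overline c_i)$ the function $\varphi_i$ is finite, locally bounded, and continuous outside a countable set. Let $\kappa_i(x)$ be the point of $[\underline c_i,\overline c_i]$ nearest to $x$.

Let $\Delta$ be the set of $t\in K_g$ with $D(t)=1$ and a positive toll on every link. On $\Delta$ we have $u_i=d_i$ and $U=1$, and each $d_i$ has range $(0,\frac12)$.

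*Step 2: a claim.* Let $(\psi_i)$ be the family $(\kappa_i)$, or the family $(\varphi_i)$ if all its members are finite. We claim that, if $\sum_i\psi_i\circ d_i$ is constant a.e. on $\Delta$, then all the $\psi_i$ are affine a.e. with one common slope.

For a path $i,j,k$, the direction $e_{\{i,j\}}-e_{\{j,k\}}$ raises $d_i$, lowers $d_k$ and changes no other load. By Lemma 4.2(1), being affine with a given slope therefore propagates along walks of even length.

Choose $i$ outside the polar pair, if there is one. Since the graph is not a star, there is a path $i,j,k$, and some link $H$ contains neither or both of $i$ and $k$. In the first case use the direction $e_{\{i,j\}}-e_H$, and in the second case use $e_H-e_{\{j,k\}}$. This direction changes $d_i$ but not $d_k$. By Lemma 4.2(2), $\psi_i$ is affine a.e.

It remains to reach all the segments. Take a path $i',j',k'$ inside $R$ and a link $H'$ avoiding $j'$. If $H'=\{i',k'\}$, the graph has a triangle. Any two segments are then joined by an even walk, and the claim follows.

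Otherwise we may assume that $H'$ is disjoint from $E=\{i',j'\}$. For $t$ supported on $E$ and $H'$, weak equal treatment gives $s_{i'}(t+e_R)=s_{j'}(t+e_R)$. On these vectors the forms $u_{i'}-cU$ and $u_{j'}-cU$ coincide and take every real value. By (4), $\varphi_{i'}=\varphi_{j'}$, and so $\psi_{i'}=\psi_{j'}$. Every segment is joined to $i'$ or to $j'$ by an even walk, which proves the claim.

*Step 3: infinite values.* For $t\in\Delta$, (4) shows that $s_i(t+ye_R)\to\kappa_i(d_i(t))$ as $y\downarrow0$. By efficiency, $\sum_i\kappa_i\circ d_i=1$ on $\Delta$. By Step 2, either every $\kappa_i$ is constant or every $\kappa_i$ is the identity on $(0,\frac12)$.

In the first case $\underline c_i=\overline c_i$, and (4) gives $s_i(t+ye_R)=\underline c_i$ for all $t\geq0$ and $y>0$. Taking $t=0$ shows that $\underline c_i=1_R(i)/m$. This is (3) with $w_R=\infty$.

*Step 4: finite values.* In the second case all the $\varphi_i$ are finite. Let $t\in\Delta$, and suppose that $\varphi_i$ is continuous at $x=d_i(t)$. Applying (4) with $c=x+y(\varphi_i(x)\pm\varepsilon)$ gives
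$$s_i(t+ye_R)=x+y\varphi_i(x)+o(y)\qquad(y\downarrow0).$$
By efficiency, $\sum_i\varphi_i\circ d_i=0$ a.e. on $\Delta$. By Step 2, $\varphi_i(c)=\alpha_i-\beta c$ a.e., and $\sum_i\alpha_i=\beta$ because $\sum_i d_i=1$ on $\Delta$.

Now use (4) with $t=0$. For $i\in R$, the function $\varphi_i$ is nonnegative below $1/m$ and nonpositive above it. Since $0<1/m<\frac12$, we get $\beta\ge0$ and $\alpha_i=\beta/m$. For $i\notin R$ we have $\varphi_i\le0$, so $\alpha_i\le0$. The equation $\sum_i\alpha_i=\beta$ then forces $\alpha_i=0$ for all $i\notin R$.

With $w_R=\beta/m$, the implications (4) at almost every level give (3). ∎

*Proof of Theorem 4.1.* For $0<\theta<\infty$, each $\theta$-SPS share is a ratio of linear forms with positive denominator, so betweenness holds. Equal treatment holds because the trip $N$ contributes equally to all loads. The other three properties are immediate. All five pass to pointwise limits, which covers $\theta\in\{0,\infty\}$.

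Conversely, start from Lemma 4.4 and add the remaining trips by Lemma 4.5, leaving $N$ until last if it is a trip. Let $R\ne N$ be the trip being added. Choose a link $\{j,k\}$ with $j\in R$ and $k\notin R$, and a segment $i\in R\setminus\{j\}$. At $e_{\{j,k\}}+e_R$, both $i$ and $k$ have load $1$. By (3), their shares are
$$\frac{w_R}{2+mw_R}\quad\text{and}\quad\frac1{2+mw_R},$$
or $1/m$ and $0$ if $w_R=\infty$. Equal treatment gives $w_R=1$, so the induction continues. If $N\in\mathcal R$, the last application of Lemma 4.5 yields the $\theta$-SPS method with $\theta=w_N$. ∎

*Proof of Corollary 4.1.* SPS satisfies all the requirements. In part 1, the extra equation fails for $\theta=\infty$ and otherwise reads $1+\theta=2\theta$, so $\theta=1$.

In part 2, append at least one unused segment to a given problem, and enough to reach five segments. The trip covering the longer highway then has zero toll, so Theorem 4.1 gives the SPS allocation there. By independence, the original problem receives the SPS allocation too. ∎

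### 4.4. The exceptional networks

**Proposition 4.1.** *Let $(N,g)$ be a connected graph with $n\ge5$. The conclusion of Theorem 4.1 holds for every network with this graph if and only if the graph is neither a star nor the subdivided star.*

*Proof.* One direction is Theorem 4.1. For each excluded graph we give a family of trips not containing $N$, and a covariant method other than SPS that has the other four properties.

*The star.* Let segment $1$ be the centre, $R=\{1,\dots,n-1\}$, $m=n-1$ and $\mathcal R=g\cup\{R\}$. Write $y=t_R$ and $x_i=t_{\{1,i\}}$. Give each $i\ne1$ the amount
$$f_i(t)=\max\Big\{0,\ \frac{d_i(t)-y}{2}+\frac ym\Big\},$$
and give the remainder to the centre. Then $f_i=x_i/2+y/m$ for $1<i<n$, and
$$f_1(t)=\min\Big\{\frac{|t|}2,\ \sum_{1<i<n}\frac{x_i}2+x_n+\frac ym\Big\}.$$

Each share is a monotone function of a linear form divided by $|t|$, so betweenness holds. Efficiency, the inessential segment property and equal treatment among the leaves are clear. The centre has the same load as a leaf $i$ only if all trips with positive toll contain $i$, and then $f_1=f_i$. At $x_n=y=1$, with no other tolls, segment $n$ receives $1/m$, whereas SPS gives it $2/(m+2)$.

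*The subdivided star.* Let $\mathcal R=g$, $x=t_{\{1,2\}}$, $y=t_{\{2,3\}}$ and $z=\sum_{j\ge4}t_{\{3,j\}}$. The SPS shares satisfy $s_1+s_3=\frac12$. Change them only where $x>y+z$, by setting
$$s_1=\frac14+\frac{x-y-z}{4(x+2y+z)},\qquad s_3=\frac12-s_1 .$$

Every set $\{s_1>c\}$ is still defined by one linear inequality, so betweenness holds. The shares differ from those of SPS exactly when $y>0$ and $x>y+z$. In that region $d_2>d_1>d_3>d_j$ for all $j\ge4$. Hence equal treatment and the inessential segment property are preserved. ∎

Some lower bound on $n$ is also needed. On the linear highway with three segments, let $x=t_{[1,2]}/(t_{[1,2]}+t_{[2,3]})$. Take any nondecreasing $\gamma:[0,1]\to[0,1]$ that fixes $0$, $\frac12$ and $1$. Use the shares $\frac12(\gamma(x),1,1-\gamma(x))$, and equal shares when $x$ is undefined. Every such method has the five properties.

## 5. Characterization of the Segments Compensated Sharing method

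Betweenness was imposed only on problems without one-segment tolls. If it is imposed on all problems, half of it can take the place of linearity in Theorem 2.1(2).

**No dilution.** For all nonzero problems $T,T'$ and all $i\in N$,
$$\frac{f_i(T+T')}{|T+T'|}\ge\min\Big\{\frac{f_i(T)}{|T|},\frac{f_i(T')}{|T'|}\Big\}.$$

Linearity implies no dilution. Together with efficiency and the inessential segment property, it also implies covariance.

**Theorem 5.1.** *Let $n\ge2$. On any network, efficiency, covariance and no dilution imply linearity. Consequently, on the linear highway, SCS is the only method satisfying these three properties, the inessential segment property, weak segment symmetry and indifference to individual extensions.*

*Proof.* We add known amounts to create a tie, a device familiar from the theory of scoring rules (Young, 1975). Fix $i\ne j$ and put $F(T)=2f_i(T)-|T|$. By covariance, adding $a$ to $t^0_i$ raises $F$ by $a$, and adding $a$ to $t^0_j$ lowers $F$ by $a$.

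Given $T$ and $T'$, add positive amounts of these two kinds to each problem so that $F$ becomes zero. Segment $i$ then receives half of the revenue in both modified problems. By no dilution it receives at least half in their sum. Removing the added amounts gives $F(T+T')\ge F(T)+F(T')$.

Thus every $f_i$ is superadditive. Summing over $i$ and using efficiency shows that all these inequalities are equalities. Covariance supplies homogeneity, so $f$ is linear. The last assertion follows from Theorem 2.1(2) and the remarks preceding the theorem. ∎

## 6. A general family of methods

The length-weighted methods belong to the general family of Soto-Rodríguez et al. (2025, Section 6), and they include both SES and SPS. They are singled out by weak equal treatment and the following property.

**Strict betweenness.** Betweenness holds, and both inequalities are strict whenever $s_i(t)\ne s_i(t')$.

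**Theorem 6.1.** *On an admissible network, a method satisfies efficiency, the inessential segment property, covariance, weak equal treatment and strict betweenness if and only if it is a length-weighted method.*

*Proof.* The shares of $f^w$ are ratios of linear forms with positive denominator, so strict betweenness holds. The other properties are immediate.

Conversely, start from Lemma 4.4 and add trips by Lemma 4.5. When $R$ is added, take a link $E\subset R$ and a segment $i\in E$. The share $s_i(e_E+e_R)$ must lie strictly between $1/|R|$ and $\frac12$. By (3), $0<w_R<\infty$, so the induction continues. At the end, $s_i(t)$ is proportional to $\sum_{R\ni i}w_Rt_R$.

Let $R\ne Q$ have the same length, and choose $i\in R\setminus Q$ and $j\in Q\setminus R$. Weak equal treatment at $e_R+e_Q$ gives $w_R=w_Q$. ∎

## 7. Concluding remarks

On admissible networks, the proportionality of the SPS method follows from equal treatment and betweenness, together with the three basic axioms. The only freedom left is the weight of a trip that uses every segment, which no comparison of loads can detect. Table 1 compares the methods.

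| Property | SES | SPS | SCS |
|---|:-:|:-:|:-:|
| Efficiency, inessential segment, covariance | ✓ | ✓ | ✓ |
| Strict betweenness | ✓ | ✓ | ✓ |
| Weak equal treatment | ✓ | ✓ | – |
| Equal treatment | – | ✓ | – |
| No dilution | ✓ | – | ✓ |

*Table 1. Properties of the three methods on a linear highway with at least five segments.*

Two questions remain open. For a linear highway of fixed length, the classification in Theorem 4.1 holds for $n\ge5$ and fails for $n=3$, and we have not settled $n=4$. We have also assumed that every link is a trip. It would be of interest to know for which of the more general route families of Shan and Chu (2026) proportionality can still be derived.

## Appendix A. Logical independence of the axioms

Consider the linear highway with $n\ge5$. Each method below satisfies all the requirements of Corollary 4.1(1) except the one named. It must violate that one because it differs from SPS.

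1. **Efficiency.** Take the covariant method with $s_i=d_i/(2D)$.
2. **Inessential segment.** Take the covariant method with $s_i=(d_i+t_{[2,3]})/(D+n\,t_{[2,3]})$.
3. **Covariance.** Divide $|T|$ in proportion to $t^0_i+d_i(t)$.
4. **Equal treatment.** Take $f^w$ with $w_3=2$ and all other weights equal to $1$.
5. **The extra equation.** Take the $\theta$-SPS method with $\theta=2$.
6. **Betweenness.** For $r\in\{2,\frac12\}$, choose $\theta>0$ with $(1+1/\theta)^r=2$. Put $v_i=d_i+(\theta-1)t_N$, and take the covariant method with $s_i=v_i^r/\sum_jv_j^r$.

In item 6, for $r=2$ the sets $\{s_i\ge c\}=\{v_i\ge\sqrt c\,\|v\|_2\}$ are convex, so the lower inequality of betweenness holds. For $r=\frac12$ the sets $\{s_i\le c\}=\{v_i\le c^2(\sum_j\sqrt{v_j})^2\}$ are convex, so the upper inequality holds. Hence neither inequality can be dropped.
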